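# Lower bounds on the number of known error moments in polynomial regression under a mixture of classical and Berkson errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural polynomial regression of degree $d\ge2$ is considered, with independent classical and Berkson errors, finite moments of order $4d$, and a regressor having at least $d+1$ support points. Liubimov and Kukush estimate it assuming that the error moments are known up to order $2d$. For $d\ge3$ we show that the order for the classical error cannot be lowered below $2d-3$: the first $2d-4$ moments do not determine even the sign of the leading coefficient. Without Berkson error, order $2d-2$ is enough. If the regressor has infinite support and only one of the two errors is present, its variance is enough. Under the mixture, however, the two known orders must add up to more than $d$ even for such regressors, and every non-monotone polynomial can be confused with its translates when just the two variances are known. The regressors in these counterexamples are discrete.

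## 1. Introduction and setup

Consider the structural regression model
$$y=P(\xi)+\varepsilon,\qquad P(z)=\beta_0+\beta_1z+\ldots+\beta_dz^d,$$
$$w=x+\delta,\qquad \xi=x+u .$$
The degree $d\ge2$ is given, and $\beta_d\ne0$. One observes independent copies of $(w,y)$. The regressor $x$ is latent, and $\delta$, $u$, $\varepsilon$ are the classical error, the Berkson error, and the error in response. By a *model* we mean the polynomial $P$ together with the laws of $x,\delta,u,\varepsilon$. Every model below satisfies three assumptions.

(i) The variables $x,\delta,u,\varepsilon$ are mutually independent.

(ii) The errors are centered, and $\mathbf E[x^{4d}+\delta^{4d}+u^{4d}+\varepsilon^4]<\infty$.

(iii) The support of $x$ has at least $d+1$ points.

These are conditions (i), (ii), (iv), and (v) of Liubimov and Kukush [7]. They allow an error to vanish. Assuming in addition that the moments of $\delta$ and $u$ are known up to order $2d$, those authors obtain consistent and asymptotically normal Corrected Score estimators. Their estimator of $\beta$ uses $2d$ moments of $\delta$ and $d$ moments of $u$. High moments of a measurement error are hard to obtain, so we ask how much of this information any other method could do without.

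**Definition 1.1.** Let $k,l\ge1$. Two models are *$(k,l)$-equivalent* if they give the same law of $(w,y)$, the same moments of $\delta$ up to order $k$, and the same moments of $u$ up to order $l$. The pair $(k,l)$ is *sufficient* for a class of models if any two $(k,l)$-equivalent models of the class have the same polynomial $P$.

Order $1$ means that nothing is known about an error except that it is centered. If $(k,l)$ is not sufficient, then no estimator based on the sample and on these moments is consistent over the class. Our results are collected in the table.

| Class of models | Not sufficient | Sufficient |
|---|---|---|
| all | $k=2d-4$, any $l$ (for $d\ge3$) | $(2d,\,d-1)$ |
| $u=0$ | $k=2d-4$ (for $d\ge3$) | $k=2d-2$ |
| infinite support of $x$ | $k+l\le2\lfloor d/2\rfloor+1$; also $(2,2)$ | $(2d,\,1)$ |
| infinite support, $u=0$ | | $k=2$ |
| infinite support, $\delta=0$ | | $l=1$ |

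The first row shows that the requirement of [7] on the classical error can be relaxed by at most three orders. The last three rows show that, for regressors with infinite support, the need for high moments is created by the mixture itself.

For the model without Berkson error, the estimator based on $2d$ known moments is that of Cheng and Schneeweiss [3]. The linear model with both errors was treated by Yakovliev and Kukush [11].

Beginning with Reiersøl's theorem on linear regression [8], several results show that independence can replace knowledge of the errors. For the classical error alone, Schennach and Hu [9] identify a nonlinear regression outside an explicit exceptional family, under conditions that include a bounded density of the regressor. Gassiat, Le Corff, and Lehéricy [5] obtain identification under tail and dependence conditions. For the Berkson error alone, Huwang and Huang [6] and Wang [10] estimate a parametric error law along with the regression. One might therefore expect only a few moments to be needed in our model, whatever the degree. The lower bounds refute this.

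The familiar obstruction for the mixture is regression calibration [2]: if $x$ and $\delta$ are normal, the classical error can be rewritten as a Berkson one. This changes the variance of $\delta$, so it says nothing about $k\ge2$. Under (i)–(iii), we know of no published counterexample with both variances known, and of no published lower bound that grows with $d$.

Section 2 proves the lower bound for the classical error. Section 3 contains two constructions with regressors of infinite support. The upper bounds are in Section 4, a numerical example is in Section 5, and Section 6 lists what remains open.

Objects of a second model carry a tilde. We write $\mathbf E$ for expectation, $\Pr$ for probability, $\overset d=$ for equality in law, and $\varphi_X$ for the characteristic function of $X$. The abbreviation *r.v.* stands for *random variable*. In the constructions, both models share the same $\varepsilon$, which is independent of everything else and has any law allowed by (ii). Thus even full knowledge of the law of $\varepsilon$ does not help.

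## 2. Lower bound for the classical error

We hide an independent summand inside the regressor in such a way that the response does not depend on it. The summand can then be exchanged with the measurement error. That such hidden noise obstructs identification is noted in [5, Section 2.1]. Here the task is to hide $d-1$ points on each of two level sets of a polynomial of degree $d$.

The first lemma is a classical fact about divided differences.

**Lemma 2.1.** *Let $z_1<\ldots<z_{2r}$. There are r.v.'s $a$ and $\tilde a$ with supports $\{z_1,z_3,\ldots,z_{2r-1}\}$ and $\{z_2,z_4,\ldots,z_{2r}\}$ whose moments agree up to order $2r-2$.*

*Proof.* The numbers $\omega_j=\prod_{m\ne j}(z_j-z_m)^{-1}$ alternate in sign. The sum $\sum_j\omega_jf(z_j)$ is a divided difference of order $2r-1$, so it vanishes for polynomials $f$ of degree at most $2r-2$. In particular, the sums of $|\omega_j|$ over odd and over even $j$ are equal. Take probabilities proportional to $|\omega_j|$. $\square$

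Put $r=d-1$, and for $\lambda\neq0$ define
$$Q_\lambda(z)=z(z-1)\cdots(z-r+1)+\lambda,\qquad P_\lambda(z)=-\frac{(z-r)\,Q_\lambda(z)}{r\lambda}.$$

**Lemma 2.2.** *If $Q_\lambda(s)=0$, then $P_\lambda(s)=0$ and $P_\lambda(s+1)=1$.*

*Proof.* The first equality is clear. The second follows from
$$(z+1-r)\,Q_\lambda(z+1)=(z+1)\bigl(Q_\lambda(z)-\lambda\bigr)+\lambda(z+1-r)=(z+1)\,Q_\lambda(z)-r\lambda .\qquad\square$$

**Theorem 2.1.** *Let $d\ge3$ and $c\ne0$. There are two models with $u=\tilde u=0$ that are $(2d-4,l)$-equivalent for every $l$ and satisfy $\tilde\beta_d=c\beta_d$. Each regressor has $2d-2$ support points.*

*Proof.* The roots $0,1,\ldots,r-1$ of $Q_0$ are simple. Hence for small $|\lambda|$ the polynomial $Q_\lambda$ has real roots $s_j(\lambda)$ with $|s_j(\lambda)-j|<1/4$, $0\le j\le r-1$. Fix $\lambda\ne0$ so small that this holds for both $\lambda$ and $\lambda/c$. The sets
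$$S=\{s_j(\lambda)\}_{0\le j<r},\qquad \tilde S=\{s_j(\lambda/c)+\tfrac12\}_{0\le j<r}$$
interlace. By Lemma 2.1 they are the supports of r.v.'s $a$ and $\tilde a$ whose moments agree up to order $2r-2=2d-4$. Denote the common mean by $\mu$.

Let $V$ take the values $0$ and $1$ with equal probabilities, and let $V,a,\tilde a$ be independent. Define
$$x=V+a,\qquad \delta=\tilde a-\mu,\qquad P(z)=P_\lambda(z),$$
$$\tilde x=V+\tilde a,\qquad \tilde\delta=a-\mu,\qquad \tilde P(z)=P_{\lambda/c}(z-\tfrac12).$$
Lemma 2.2 gives $P(x)=\tilde P(\tilde x)=V$. So in both models
$$(w,y)=(V+a+\tilde a-\mu,\ V+\varepsilon).$$
The moments of $\delta$ and $\tilde\delta$ agree up to order $2d-4$. The leading coefficients are $-1/(r\lambda)$ and $-c/(r\lambda)$.

It remains to check (iii). The sets $S$ and $S+1$ are disjoint, because $P$ takes different values on them. Thus $x$ has $2d-2\ge d+1$ support points, and so does $\tilde x$. $\square$

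**Corollary 2.1.** *Let $d\ge3$, and take the two models of Theorem 2.1 with $c=-1$. Let $\widehat\beta_d$ be any estimator based on a sample of any size, the first $2d-4$ moments of $\delta$, and the laws of $u$ and $\varepsilon$. In at least one of the models, $\widehat\beta_d$ fails to have the correct sign with probability at least $1/2$.*

*Proof.* The estimator has the same law in both models, and the leading coefficients have opposite signs. $\square$

**Remark 1.** For a fixed sample size, smoothness of the distributions does not remove this bound. Take $\varepsilon$ normal, and add the same independent centered normal r.v. to $\delta$ and $\tilde\delta$. The equivalence is preserved. Now add an independent $\mathcal N(0,\sigma^2)$ r.v. to each regressor, and let the Berkson errors be $\mathcal N(0,\sigma^2)$. As $\sigma\to0$, both densities of $(w,y)$ converge pointwise to the same density by bounded convergence, hence in total variation by Scheffé's lemma. So the corollary holds with $1/2-o(1)$ for models in which all variables have smooth positive densities.

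## 3. Lower bounds for regressors with infinite support

We will see in Section 4 that, once the variance of $\delta$ is known, a counterexample with $u=0$ must have a finitely supported regressor. A Berkson error removes this restriction.

It is convenient to center the errors at the end. Given independent r.v.'s $X,\Delta,U$ and a polynomial $R$, put
$$x=X+\mathbf E\Delta,\quad \delta=\Delta-\mathbf E\Delta,\quad u=U-\mathbf EU,\quad P(z)=R(z-\mathbf E\Delta+\mathbf EU).\tag{1}$$
In this model $(w,y)=(X+\Delta,\ R(X+U)+\varepsilon)$.

### 3.1. The total number of known moments

In this subsection $r=\lfloor d/2\rfloor$, and $R$ is a polynomial of degree $d$ that vanishes at the $2r$ integers $-r,\ldots,r-1$. For $\theta>0$ put $q=e^{-\theta}$, and let $G$ be geometric:
$$\Pr(G=m)=(1-q)q^m,\qquad m\ge0.$$
For a r.v. $a$ with probabilities $p_0,\ldots,p_r$ on $\{0,\ldots,r\}$, let $a^*$ have the tilted law
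$$\Pr(a^*=j)=p_jq^{-j}/Z,\qquad Z=\sum_{m=0}^rp_mq^{-m}.$$
The next lemma says that the Berkson error $-a^*$ turns the summand $a$ of the regressor into a classical error.

**Lemma 3.1.** *If $G,a,a^*$ are independent, then*
$$\bigl(G+a,\ R(G+a-a^*)\bigr)\overset d=\bigl(G+a,\ R(G)\bigr).$$

*Proof.* For integers $m\ge r$ we have $\Pr(G+a=m)=Z(1-q)q^m$. Hence for integers $z\ge r$ and $0\le j\le r$,
$$\Pr(G+a=z+j,\ G+a-a^*=z)=p_j(1-q)q^z=\Pr(G+a=z+j,\ G=z).$$
So the laws of $(G+a,\,G+a-a^*)$ and $(G+a,\,G)$ agree on the set where the second coordinate is at least $r$. Their first marginals coincide, so they also give equal mass to each set $\{m\}\times\{-r,\ldots,r-1\}$. On these sets $R$ of the second coordinate is zero. $\square$

We must now match moments of the original laws and of the tilted laws simultaneously. Let $p(z)=\sum_jp_jz^j$ and $\tilde p(z)$ be the generating polynomials of $a$ and $\tilde a$, and put
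$$H(t)=\log\tilde p(e^t)-\log p(e^t).$$
Then $H^{(j)}(0)$ is the difference of the $j$th cumulants of $\tilde a$ and $a$. Likewise, $H^{(j)}(\theta)$ is the difference of those of $\tilde a^*$ and $a^*$.

**Lemma 3.2.** *Let $k,l\ge1$ and $k+l=2r+1$. For every small $\theta>0$ there are generating polynomials $p,\tilde p$ of degree $r$, with all coefficients positive, such that*
$$H^{(j)}(0)=0\ \ (2\le j\le k),\qquad H^{(j)}(\theta)=0\ \ (2\le j\le l),\qquad H'(\theta)\ne H'(0).$$

*Proof.* *Step 1. A solution for $\theta=0$.* We start from the Padé approximation of the square root:
$$p_\circ(z)=4^{-r}\sum_{j=0}^r\binom{2r+1}{2j}z^j,\qquad \tilde p_\circ(z)=4^{-r}\sum_{j=0}^r\binom{2r+1}{2j+1}z^j .$$
Both polynomials equal $1$ at $z=1$, and
$$\zeta\,\tilde p_\circ(\zeta^2)-p_\circ(\zeta^2)=4^{-r}(\zeta-1)^{2r+1}.$$
A common root could only be $1$, so they are coprime. Substituting $\zeta=e^{t/2}$ gives
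$$H_\circ(t)=-t/2+4^{-r}(t/2)^{2r+1}+O(t^{2r+2}).\tag{2}$$

*Step 2. Nondegeneracy.* Pairs of polynomials of degree at most $r$ with $p(1)=\tilde p(1)=1$ form an affine space of dimension $2r$. We claim that the map
$$(p,\tilde p)\mapsto\bigl(H'(0),\ldots,H^{(2r)}(0)\bigr)$$
has an invertible derivative at $(p_\circ,\tilde p_\circ)$.

A tangent vector $(\pi,\tilde\pi)$ satisfies $\pi(1)=\tilde\pi(1)=0$, and the corresponding variation of $H$ is $(\tilde\pi/\tilde p_\circ-\pi/p_\circ)(e^t)$. If the vector lies in the kernel, then $\tilde\pi p_\circ-\pi\tilde p_\circ$ has a zero of order $2r+1$ at $1$. Its degree is at most $2r$, so it vanishes. By coprimality $\pi$ is a constant multiple of $p_\circ$, and $\pi(1)=0$ forces $\pi=\tilde\pi=0$.

*Step 3. Splitting the multiple zero.* Let $t_1,\ldots,t_{2r-1}$ consist of $k-1$ zeros and $l-1$ copies of $\theta$. Consider the equations in divided differences
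$$H''[t_1,\ldots,t_j]=0,\qquad 1\le j\le2r-1.\tag{3}$$
By the Hermite–Genocchi integral formula, the left-hand sides are smooth in $(\theta,p,\tilde p)$ near $(0,p_\circ,\tilde p_\circ)$. At $\theta=0$ they equal $H^{(j+1)}(0)/(j-1)!$. Thus (3) holds at $(0,p_\circ,\tilde p_\circ)$ by (2), and its derivative in $(p,\tilde p)$ is surjective by Step 2. The implicit function theorem gives solutions for small $\theta$ that tend to $(p_\circ,\tilde p_\circ)$ as $\theta\to0$. In particular, their coefficients are positive.

For these solutions Newton's interpolation formula reads
$$H''(t)=t^{k-1}(t-\theta)^{l-1}\,H''[t_1,\ldots,t_{2r-1},t],$$
which gives the required zeros. As $\theta\to0$, the last factor tends to $H_\circ^{(2r+1)}(0)/(2r-1)!\ne0$, uniformly in $t\in[0,\theta]$. So for small $\theta$ the function $H''$ has no zero in $(0,\theta)$, and $H'(\theta)\ne H'(0)$. $\square$

**Theorem 3.1.** *Let $d\ge2$, $k,l\ge1$, and $k+l\le2\lfloor d/2\rfloor+1$. There are two $(k,l)$-equivalent models with $\beta_{d-1}\ne\tilde\beta_{d-1}$. In both, the regressor has infinite support, and the classical and Berkson errors are bounded and nondegenerate.*

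*Proof.* Increasing $k$, we may assume $k+l=2r+1$. Take $\theta,p,\tilde p$ from Lemma 3.2, and let $G,a,\tilde a,a^*,\tilde a^*$ be independent. Apply (1) to
$$(X,\Delta,U)=(G+a,\ \tilde a,\ -a^*),\qquad(\tilde X,\tilde\Delta,\tilde U)=(G+\tilde a,\ a,\ -\tilde a^*).$$
By Lemma 3.1, in both models
$$(w,y)\overset d=\bigl(G+a+\tilde a,\ R(G)+\varepsilon\bigr).$$
By Lemma 3.2, the cumulants of the centered classical errors agree up to order $k$, and those of the centered Berkson errors agree up to order $l$. The same is then true of the moments.

The regression functions are $R(z-\mathbf E\tilde a-\mathbf Ea^*)$ and $R(z-\mathbf Ea-\mathbf E\tilde a^*)$. The two shifts differ by $H'(\theta)-H'(0)\ne0$, so the coefficients of $z^{d-1}$ differ. $\square$

### 3.2. Known variances and an arbitrary non-monotone polynomial

Theorem 3.1 uses special polynomials, and it covers the pair $(2,2)$ only for $d\ge4$. The next construction applies to every non-monotone polynomial, and so to every quadratic one.

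**Theorem 3.2.** *Let $R$ be a polynomial of degree $d\ge2$ with $R(z_0)=R(z_1)$, and let $0<\tau<z_1-z_0$. There are two $(2,2)$-equivalent models with regression functions $R(z)$ and $R(z-\tau)$ whose regressors have infinite support. Moreover, $\tilde\delta\overset d=-\delta$ and $\tilde u\overset d=-u$, so all even moments of the errors agree.*

*Proof.* Rescaling $x,\delta,u$ by a common factor and shifting $x$, in both models at once, we may assume $z_0=-1/2$ and $z_1=1/2$. Then $0<\tau<1$.

Fix $\theta>0$ and a real $\nu$. Let $X$ and $U$ be independent, with
$$\Pr(X=z)=f(z):=\frac{C}{\cosh\theta z},\qquad z\in\mathbb Z+\nu,$$
$$\Pr(U=v)=\frac{\tanh\theta(v+\frac12)-\tanh\theta(v-\frac12)}2,\qquad v\in\mathbb Z+\tfrac12-\nu .$$
Here $C$ is the normalizing constant, and the second family of probabilities sums to one by telescoping. Both laws have exponential tails. Let $\Delta$ be an independent copy of $-X$. The two weight functions are even, so replacing $\nu$ by $-\nu$ turns $(X,\Delta,U)$ into $-(X,\Delta,U)$ in law.

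The sum $X+U$ lies in $\mathbb Z+\frac12$. For an integer $m$,
$$\Pr(X=z,\ X+U<m)=f(z)\,\frac{1+\tanh\theta(m-z)}2 .$$
If $m\neq0$, the addition formula for $\cosh\bigl(\theta m-\theta(m-z)\bigr)$ gives
$$\frac{\tanh\theta(m-z)}{\cosh\theta z}=\frac{\coth\theta m}{\cosh\theta z}-\frac1{\sinh\theta m\,\cosh\theta(z-m)} .$$
Therefore
$$\Pr(X=z,\ X+U<m)=\frac{e^{\theta m}f(z)-f(z-m)}{2\sinh\theta m}.$$
Multiplying by $e^{itz}\varphi_\Delta(t)$ and summing over $z$, we obtain
$$\mathbf E\bigl[e^{it(X+\Delta)}\mathbf 1\{X+U<m\}\bigr]=|\varphi_X(t)|^2\,\frac{e^{\theta m}-e^{itm}}{2\sinh\theta m},\qquad m\in\mathbb Z\setminus\{0\}.\tag{4}$$

The right-hand side of (4) is the same for $\nu$ and $-\nu$. The nonzero integers cut $\mathbb Z+\frac12$ into singletons and the one pair $\{-\frac12,\frac12\}$, and $R$ is constant on each of these cells. Taking differences in (4), we see that the law of $(X+\Delta,\,R(X+U))$ is the same for $\nu$ and $-\nu$.

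By (1) we get two models with the same law of $(w,y)$ and with mirrored errors. Their regression functions are $R(z+\mu)$ and $R(z-\mu)$, where $\mu=\mathbf E(X+U)$.

The mean $\mu$ is continuous in $\nu$ and vanishes at $\nu=0$. For $\nu=1/4$ and $\theta\to\infty$, both $X$ and $U$ converge to $1/4$ in $L^1$, so $\mu\to1/2$. Hence $\theta$ and $\nu$ can be chosen with $2\mu=\tau$. Adding $\mu$ to both regressors completes the proof. $\square$

**Remark 2.** A polynomial of even degree takes equal values at arbitrarily distant points, so for it every shift $\tau>0$ occurs. In particular, any two parabolas that are horizontal translates of each other arise from a pair of $(2,2)$-equivalent models.

## 4. Moments that need not be known

Introduce the polynomials
$$M_1(z)=\mathbf EP(z+u),\qquad M_2(z)=\mathbf E\bigl[P(z+u)^2\bigr]+\mathbf E\varepsilon^2,$$
so that $\mathbf E[y^m\mid x]=M_m(x)$ for $m=1,2$. The first assertion of the next lemma is the identification argument behind the estimators of [3, 7].

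**Lemma 4.1.** *If two models are $(2d,1)$-equivalent, then $M_1=\tilde M_1$. Moreover, $M_2=\tilde M_2$ on the support of $x$.*

*Proof.* For $m\in\{0,1,2\}$ and $j+md\le4d$, independence gives
$$\mathbf E[w^jy^m]=\sum_{\nu=0}^j\binom j\nu\mathbf E[\delta^{j-\nu}]\,\mathbf E[x^\nu y^m].$$
This system is triangular. So, in this range, $\mathbf E[x^jy^m]$ is the same in both models whenever the moments of the classical errors agree up to order $j$.

In particular, the moments of the regressors agree up to order $2d$, and $\mathbf E[x^j(M_1-\tilde M_1)(x)]=0$ for $j\le d$. Thus $\mathbf E[(M_1-\tilde M_1)^2(x)]=0$, and $M_1=\tilde M_1$ by (iii).

Suppose that the moments of the classical errors, and hence those of the regressors, agree up to order $j$, where $2d\le j<4d$. Then $\mathbf E[x^{j+1-d}y]=\mathbf E[x^{j+1-d}M_1(x)]$ is the same in both models. Since $M_1$ has degree $d$, we get $\mathbf Ex^{j+1}=\mathbf E\tilde x^{j+1}$. Comparing $\mathbf Ew^{j+1}$ then gives $\mathbf E\delta^{j+1}=\mathbf E\tilde\delta^{j+1}$. By induction, these moments agree up to order $4d$.

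Now the case $m=2$ yields $\mathbf E[x^j(M_2-\tilde M_2)(x)]=0$ for $j\le2d$. Hence $\mathbf E[(M_2-\tilde M_2)^2(x)]=0$. $\square$

### 4.1. Moments of the Berkson error

Following the idea of [6, 10], we recover the Berkson error from the second conditional moment.

**Proposition 4.1.** *Let $d\ge2$. Suppose that two models are $(2d,l)$-equivalent and that $x$ has at least $2d-l$ support points. Then $P=\tilde P$.*

*Proof.* We have $M_1=\sum_{j\le d}\mathbf E[u^j]P^{(j)}/j!$, and the map $P\mapsto M_1$ is unitriangular. If the moments of $u$ and $\tilde u$ agree up to order $d$, Lemma 4.1 finishes the proof.

Otherwise let $m$ be the least order with $\kappa:=\mathbf Eu^m-\mathbf E\tilde u^m\ne0$, so that $l<m\le d$. The equality $M_1=\tilde M_1$ shows that $\tilde P-P$ has leading term $\kappa\beta_d\binom dmz^{d-m}$. Next,
$$M_2-\tilde M_2=\sum_{j\ge m}\frac{\mathbf Eu^j-\mathbf E\tilde u^j}{j!}(P^2)^{(j)}-\sum_{j\ge0}\frac{\mathbf E\tilde u^j}{j!}(\tilde P^2-P^2)^{(j)}+\mathrm{const}.$$
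The leading term of this polynomial is
$$\kappa\beta_d^2\left[\binom{2d}m-2\binom dm\right]z^{2d-m}.$$
The bracket equals $\sum_{j=1}^{m-1}\binom dj\binom d{m-j}>0$. So $M_2-\tilde M_2$ is a nonzero polynomial of degree less than $2d-l$. It cannot vanish on the support of $x$, which contradicts Lemma 4.1. $\square$

Thus $(2d,d-1)$ is always sufficient, and $(2d,1)$ is sufficient if $x$ has at least $2d-1$ support points. In the latter case, if $\delta=0$, nothing has to be known about $u$.

### 4.2. Moments of the classical error when the Berkson error is absent

Part (a) below is a polynomial counterpart of the results in [5, 9]. It uses the variance of $\delta$, but needs no density and no tail condition beyond (ii). The commutator argument is borrowed from the theory of commuting and bispectral differential operators [1, 4], and we give it in full.

**Theorem 4.1.** *Let $d\ge2$, and consider two $(k,1)$-equivalent models with $u=\tilde u=0$. Then $P=\tilde P$ in each of the following cases:*

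*(a) $k=2$ and $x$ has more than $d^2$ support points;*

*(b) $k=2d-2$.*

*Proof.* Suppose that $P\ne\tilde P$. Steps 1–3 use only $k\ge2$.

*Step 1. An eigenvalue equation.* Put $F(s,t)=\mathbf Ee^{isP(x)+itx}$. Choose a bounded open interval $I$, symmetric about $0$, so that $F$ and $\tilde F$ have positive real parts on $I^2$, and the characteristic functions of all errors have positive real parts on $I$. Equality of the laws of $(w,y)$ gives
$$\tilde F(s,t)=e^{g(s)+h(t)}F(s,t),\qquad s,t\in I,\tag{5}$$
where $g=\log\varphi_\varepsilon-\log\varphi_{\tilde\varepsilon}\in C^4$ and $h=\log\varphi_\delta-\log\varphi_{\tilde\delta}\in C^{4d}$. We have
$$g(0)=g'(0)=0,\qquad h(0)=h'(0)=h''(0)=0 .$$
Since $M_1=P\neq\tilde P=\tilde M_1$, Lemma 4.1 shows that
$$h^{(j)}(0)\ne0\quad\text{for some }3\le j\le2d.\tag{6}$$

Let $D=-i\,\partial/\partial t$, $L=P(D)$, and $A=e^{-h}\tilde P(D)e^h-L$. By the definition of $F$, we have $-i\partial_sF=LF$, and similarly $-i\partial_s\tilde F=\tilde P(D)\tilde F$. Substituting (5), we get
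$$AF(s,\cdot)=-ig'(s)F(s,\cdot).\tag{7}$$
The operator $A$ has the form $\alpha_0D^d+\alpha_1(t)D^{d-1}+\ldots$, with
$$\alpha_0=\tilde\beta_d-\beta_d,\qquad\alpha_1=\tilde\beta_{d-1}-\beta_{d-1}-id\tilde\beta_dh' .$$
Here $\alpha_1'(0)=0$, and by (6) the function $\alpha_1$ is not constant on any neighborhood of $0$.

*Step 2. The function $g$ vanishes on $I$.* Assume the contrary. Then $g'$ takes infinitely many values. Put $B=AL-LA$. Applying $-i\partial_s$ to (7) gives
$$BF(s,\cdot)=-g''(s)F(s,\cdot).$$
So $AB-BA$ annihilates every $F(s,\cdot)$. This operator has continuous coefficients, because $h\in C^{4d}$.

The functions $F(s,\cdot)$ have no zeros, and they are eigenfunctions of $A$ with infinitely many different eigenvalues. They therefore span an infinite-dimensional space on every subinterval of $I$. On the other hand, a nonzero differential operator has a finite-dimensional kernel on any interval where its top coefficient has no zeros. Hence $AB-BA=0$.

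For operators $\alpha D^m+\ldots$ and $\gamma D^{m'}+\ldots$, the coefficient of $D^{m+m'-1}$ in their commutator is $m\alpha\,D\gamma-m'\gamma\,D\alpha$. Since $\alpha_0D^d$ commutes with $L$, this gives
$$B=id\beta_d\,\alpha_1'D^{2d-2}+\ldots$$
Apply the same formula to $AB-BA=0$.

If $\alpha_0\ne0$, it yields $\alpha_1''=0$. Together with $\alpha_1'(0)=0$, this makes $\alpha_1$ constant.

If $\alpha_0=0$, it yields $(d-1)\bigl(\alpha_1\alpha_1''-2(\alpha_1')^2\bigr)=0$. So $1/\alpha_1$ is affine on each component of the nonempty set $\{\alpha_1\ne0\}$. Then $\alpha_1$ cannot tend to zero at an endpoint of a component, so the component is all of $I$. Again $\alpha_1'(0)=0$ makes $\alpha_1$ constant.

Both cases contradict Step 1.

*Step 3. The r.v. $P(x)$ takes at most $d$ values.* Now $AF(s,\cdot)=0$ for all $s\in I$. Every neighborhood of $0$ contains an interval $J$ on which $\alpha_1$ has no zeros. On $J$ the equation has order $d$ or $d-1$, with a nonvanishing top coefficient. So the functions $F(s,\cdot)|_J$ span a space of dimension at most $d$.

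Since row rank equals column rank, the span $W$ of the functions $F(\cdot,t)$, $t\in J$, also has dimension at most $d$. It contains the $t$-derivatives of these functions, being finite-dimensional. The identity $\partial_sF=iLF$ then shows that $W$ is invariant under differentiation.

Hence the elements of $W$ solve one linear differential equation with constant coefficients, of order at most $d$. Any $d+1$ translates of a solution are linearly dependent. Therefore
$$\det\bigl[F((j-m)\eta,\,t)\bigr]_{0\le j,m\le d}=0\qquad\text{for }t\in J,\ d\eta\in I .$$
By continuity this holds at $t=0$. There it is the Gram determinant of the r.v.'s $e^{ij\eta P(x)}$, $0\le j\le d$. So for every small $\eta>0$ the r.v. $e^{i\eta P(x)}$ takes at most $d$ values, and the same follows for $P(x)$. Consequently $x$ has at most $d^2$ support points. This proves (a).

*Step 4. Proof of (b).* By Step 3 and symmetry, both regressors have finite support. By (iii), the r.v. $P(x)$ takes at least two values $y_1\ne y_2$. Compare the coefficients of the exponentials in $s$ in (5), where now $g=0$. We find that $\tilde P(\tilde x)\overset d=P(x)$, and that the entire functions
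$$\phi_j(t)=\mathbf E[e^{tx}\mid P(x)=y_j],\qquad\tilde\phi_j(t)=\mathbf E[e^{t\tilde x}\mid\tilde P(\tilde x)=y_j],\qquad j=1,2,$$
satisfy $\tilde\phi_j=b\,\phi_j$ near $0$. Here $b$ is analytic, does not depend on $j$, and satisfies $b(it)=e^{h(t)}$. Since $k=2d-2$,
$$b(t)=1+c\,\frac{t^{2d-1}}{(2d-1)!}+O(t^{2d}).$$

Write $\partial=d/dt$. We have $P(\partial)\phi_j=y_j\phi_j$ and $\tilde P(\partial)\tilde\phi_j=y_j\tilde\phi_j$. So the function $\psi_j=\tilde\phi_j-\phi_j=(b-1)\phi_j$ is annihilated by
$$L_j=\bigl(P(\partial)-y_j\bigr)\bigl(\tilde P(\partial)-y_j\bigr),$$
an operator of order $2d$. If $c=0$, then $\psi_j$ has zero initial data, so $b\equiv1$, contrary to (6). Hence $c\ne0$.

Both $\psi_j$ begin with $c\,t^{2d-1}/(2d-1)!$. Thus $\psi_1-\psi_2=O(t^{2d})$, and
$$L_1(\psi_1-\psi_2)=(L_2-L_1)\psi_2=c\,(y_1-y_2)(\beta_d+\tilde\beta_d)\frac{t^{d-1}}{(d-1)!}+O(t^d).$$
The top term of $L_1$ is $\beta_d\tilde\beta_d\partial^{2d}$. Comparing Taylor coefficients successively, we get
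$$\psi_1-\psi_2=c\,(y_1-y_2)\Bigl(\frac1{\beta_d}+\frac1{\tilde\beta_d}\Bigr)\frac{t^{3d-1}}{(3d-1)!}+O(t^{3d}).$$
Division by $b-1$ gives
$$\phi_1-\phi_2=(y_1-y_2)\Bigl(\frac1{\beta_d}+\frac1{\tilde\beta_d}\Bigr)\frac{(2d-1)!}{(3d-1)!}\,t^d+O(t^{d+1}).$$
The function $\tilde\phi_1-\tilde\phi_2=b(\phi_1-\phi_2)$ has the same expansion.

Apply $P(\partial)$ to $\phi_1-\phi_2$ and $\tilde P(\partial)$ to $\tilde\phi_1-\tilde\phi_2$, and set $t=0$. Both results equal $y_1-y_2$, so
$$1+\frac{\beta_d}{\tilde\beta_d}=\binom{3d-1}d=1+\frac{\tilde\beta_d}{\beta_d}.$$
This forces $\tilde\beta_d=\pm\beta_d$ and $\binom{3d-1}d\in\{0,2\}$, which is false for $d\ge2$. $\square$

## 5. Numerical example

The mechanism of Section 2 can be checked by hand in the cubic model. Take independent r.v.'s $V=\pm4$ and $a=\pm3$, each with equiprobable signs. Let $\tilde a$ be independent of them and equal to $-1$ or $9$, with probabilities $0.9$ and $0.1$. Both $a$ and $\tilde a$ have mean $0$ and variance $9$. Consider the following two models without Berkson error.

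| | First model | Second model |
|---|---|---|
| Regressor | $V+a$ | $V+\tilde a$ |
| Its values when $V=4$ | $1,\ 7$ | $3,\ 13$ |
| Its values when $V=-4$ | $-7,\ -1$ | $-5,\ 5$ |
| Classical error | $\tilde a$ | $a$ |
| Regression function | $\dfrac{57z-z^3}{14}$ | $\dfrac{(z-4)^3-73(z-4)}{18}$ |

Each regression function maps its regressor to $V$. So both models produce $w=V+a+\tilde a$ and $y=V+\varepsilon$. The error variances coincide, while the leading coefficients are $-1/14$ and $1/18$.

## 6. Conclusion

Under assumptions (i)–(iii) and for $d\ge3$, the number of moments of the classical error used in [7] is within three of the best possible for any estimation method. Without Berkson error, the least sufficient order is $2d-3$ or $2d-2$. We have not decided between these two values, nor whether $2d-2$ remains sufficient when a Berkson error is present.

For regressors with infinite support, a single error of either type needs at most its variance. For the mixture, the least sufficient value of $k+l$ lies between $2\lfloor d/2\rfloor+2$ and $2d+1$, so it grows linearly with the degree. The two variances are insufficient already in the quadratic model.

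Our upper bounds concern identification, and we make no claim about rates of estimation under the reduced information. All the exactly equivalent pairs above have discrete regressors. Whether such pairs exist with both variances known and both regressors absolutely continuous is left open.

## References

1. J. L. Burchnall and T. W. Chaundy, *Commutative ordinary differential operators*, Proc. London Math. Soc. (2) **21** (1923), 420–440.
2. R. J. Carroll, D. Ruppert, L. A. Stefanski, and C. M. Crainiceanu, *Measurement Error in Nonlinear Models*, 2nd ed., Chapman & Hall/CRC, 2006.
3. C.-L. Cheng and H. Schneeweiss, *Polynomial regression with errors in the variables*, J. R. Stat. Soc. Ser. B **60** (1998), 189–199.
4. J. J. Duistermaat and F. A. Grünbaum, *Differential equations in the spectral parameter*, Comm. Math. Phys. **103** (1986), 177–240.
5. É. Gassiat, S. Le Corff, and L. Lehéricy, *Deconvolution with unknown noise distribution is possible for multivariate signals*, Ann. Statist. **50** (2022), 303–323; arXiv:2006.14226.
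6. L. Huwang and Y. H. S. Huang, *On errors-in-variables in polynomial regression – Berkson case*, Statist. Sinica **10** (2000), 923–936.
7. O. Liubimov and A. Kukush, *Polynomial regression model under a mixture of classical and Berkson errors*, arXiv:2608.05912 (2026).
8. O. Reiersøl, *Identifiability of a linear relation between variables which are subject to error*, Econometrica **18** (1950), 375–389.
9. S. M. Schennach and Y. Hu, *Nonparametric identification and semiparametric estimation of classical measurement error models without side information*, J. Amer. Statist. Assoc. **108** (2013), 177–186.
10. L. Wang, *Estimation of nonlinear models with Berkson measurement errors*, Ann. Statist. **32** (2004), 2559–2579.
11. M. Yakovliev and A. Kukush, *Estimation in a linear errors-in-variables model under a mixture of classical and Berkson errors*, Mod. Stoch. Theory Appl. **8** (2021), 373–386.
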